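\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Parallel Stochastic Successive Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider several agents that jointly minimize a smooth nonconvex expected cost over compact convex sets, observing one sample per iteration. Yang, Scutari, Palomar, and Pesavento introduced a parallel best-response method for this problem. Their main theorem states that, almost surely, all limit points of the iterates are stationary. We give a short, self-contained proof under the same stepsize conditions. One telescoping sum shows that a stepsize-weighted residual is summable. It follows that, after a late visit near a limit point, the residual becomes small before the iterates can move away, and this already implies stationarity. The proof uses no martingale convergence theorem, no external lemma on gradient averaging, and no continuity of the best response. An example shows that the bounded-variance hypothesis cannot be read as mere finiteness at each iteration.
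\end{abstract}

\begin{IEEEkeywords}
Almost sure convergence, gradient averaging, multi-agent systems, successive convex approximation.
\end{IEEEkeywords}

\section{Introduction}

Resource allocation in an interference network often amounts to optimizing the expected sum of the users' utilities. Interference makes the objective nonconvex, and the expectation is typically accessible only through channel samples. Yang, Scutari, Palomar, and Pesavento \cite{Yang14} addressed both difficulties by combining the successive convex approximation (SCA) scheme of \cite{Scutari14} with a running average of sample gradients. Their main result \cite[Thm.~1]{Yang14} is the almost sure (a.s.) stationarity of every limit point. A journal version appeared as \cite{Yang16}; our comments refer to the text of \cite{Yang14}.

The proof in \cite{Yang14} aims to show that the gap between the iterate and its best response vanishes along the \emph{whole} sequence. It imports a lemma of Ruszczy\'nski \cite{Rusz80} to make the error of the averaged gradient vanish, and it derives an asymptotic Lipschitz estimate for the best response. Two arguments by contradiction then handle the lower and the upper limit of the gap. The second of these also invokes convergence of the objective values, which is not established there. The later analysis of constrained stochastic SCA in \cite{Liu18} relies on the same lemma of \cite{Rusz80}.

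Another line of work controls the objective and the averaging error together. Wang, Fang, and Liu \cite{Wang14} obtain stationary limit points for a compositional gradient method from a supermartingale convergence theorem. In the notation used below they require $\sum_t(\gamma^t)^2/\rho^t<\infty$, which \cite{Yang14} does not assume. Lyapunov functions for constrained methods with linearized subproblems are given by Ghadimi, Ruszczy\'nski, and Wang \cite{Ghadimi18} and by Gao, Rodomanov, and Stich \cite{Gao24}. Closest to this paper, Idrees, Akhtar, and Rajawat \cite{Idrees20} analyze stochastic SCA with constant stepsizes through the sum of the objective and the squared averaging error, and obtain complexity bounds in expectation.

A Lyapunov inequality shows that a residual is small on average, which directly gives only \emph{one} stationary limit point. The usual way to reach all limit points is to prove that the residual tends to zero, by ruling out repeated crossings between two levels; see \cite{BT00,Li22} and \cite[Lemma~A.3]{Cortild26}. This requires a bound on how fast the residual varies. For stochastic SCA such a bound takes extra work, because both the sample and the terms kept in the subproblem change at every iteration.

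Our contribution is a proof of \cite[Thm.~1]{Yang14} that bypasses convergence of the residual. It has three steps: i) a comparison of two values of the subproblem; ii) a telescoping sum, which makes the weighted residuals summable; and iii) a change of subsequence. In the last step we start near a given limit point and advance to the \emph{first} iteration with a small residual. Summability forces the distance traveled to be small. Hence each limit point is approached along a subsequence on which the residual vanishes, and nothing more is needed.

The ingredients have precedents. The Lyapunov function in step ii) is that of \cite{Idrees20} (see also \cite{Gao24}), and the residual has the form of the optimality measure in \cite{Ghadimi18}. Bounding the path length up to the first small residual is familiar from gradient and trust-region theory \cite{BT00,CGT00}, where it is combined with continuity of the gradient to reach a contradiction. The simplification lies in using that bound to select the subsequence. Compared with \cite{Yang14}, the resulting proof drops the imported lemma, the Lipschitz estimate, both contradictions, and the convergence of the objective values. Compared with a proof assembled from the later tools, it drops the crossing lemma, together with the auxiliary Lipschitz stationarity measure that one would have to introduce and compare with the residual.

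Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:alg} presents the algorithm and the theorem. Sec.~\ref{sec:app} checks the hypotheses for independent samples, and Sec.~\ref{sec:concl} concludes. The entire proof of the theorem is in Appendix~A.

\section{Problem Formulation}\label{sec:problem}

There are $I$ users, and user $i$ controls $\bx_i\in\X_i\subseteq\mathbb{C}^{n_i}$. Write $\bx=(\bx_i,\bx_{-i})$ and $\X=\X_1\times\cdots\times\X_I$. Given a random vector $\bxi$ and finitely many real-valued costs $f_j$, $j\in\mathcal{I}_f$, the problem is
\begin{equation}\label{eq:problem}
\underset{\bx\in\X}{\text{minimize}}\quad
U(\bx)\triangleq\E\Bigl[\sum_{j\in\mathcal{I}_f}f_j(\bx,\bxi)\Bigr].
\end{equation}
We use the real inner product $\ip{\mathbf a}{\mathbf b}=\Re(\mathbf a^H\mathbf b)$. Gradients are normalized so that $\ip{\nabla f}{\mathbf h}$ is the derivative of $f$ in the direction $\mathbf h$, and $\nabla_i$ denotes the block of user $i$.

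\smallskip
\noindent\textbf{Assumptions:} As in \cite{Yang14}, we suppose that:
\begin{itemize}
\item[(a)] the sets $\X_i$ are nonempty, convex, and compact;
\item[(b)] $U$ and all $f_j(\cdot,\bxi)$ have Lipschitz gradients on $\X$, with constants $L$ and $L_j(\bxi)$, respectively.
\end{itemize}
Put $\Lambda(\bxi)\triangleq\sum_jL_j(\bxi)$; this function need not be bounded. A point $\bar\bx\in\X$ is \emph{stationary} for \eqref{eq:problem} if
\begin{equation}\label{eq:stationary}
\ip{\nabla U(\bar\bx)}{\by-\bar\bx}\ge0\qquad\text{for all }\by\in\X.
\end{equation}

\section{The Parallel Stochastic Decomposition}\label{sec:alg}

We recall the method of \cite{Yang14}. Its parameters are proximal weights $\tau_i$ and stepsizes $\gamma^t,\rho^t\in(0,1]$, with $\rho^0=1$. At iteration $t$ a sample $\bxi^t$ is observed. User $i$ selects any set $\mathcal C_i^t\subseteq\mathcal I_f$ such that $f_j(\cdot,\bx_{-i}^t,\bxi^t)$ is convex on $\X_i$ for each $j\in\mathcal C_i^t$. These terms are kept and the others are linearized, which gives the approximation
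\begin{align}
\hat f_i^t(\by_i)\triangleq{}&\rho^t\sum_{j\in\mathcal C_i^t}f_j(\by_i,\bx_{-i}^t,\bxi^t)\nonumber\\
&+\rho^t\sum_{j\notin\mathcal C_i^t}\ip{\nabla_if_j(\bx^t,\bxi^t)}{\by_i-\bx_i^t}\nonumber\\
&+(1-\rho^t)\ip{\bff_i^{t-1}}{\by_i-\bx_i^t}+\tau_i\|\by_i-\bx_i^t\|^2.\label{eq:surrogate}
\end{align}
Here $\bff^t=(\bff_i^t)_{i=1}^I$ is the averaged gradient, with $\bff^{-1}=\mathbf 0$.

\smallskip
\noindent\textbf{Algorithm 1} \cite{Yang14}\textbf{:} Start from $\bx^0\in\X$. For $t=0,1,\ldots$, the users compute in parallel their blocks of
\begin{align}
\hat\bx_i^t&=\underset{\by_i\in\X_i}{\arg\min}\ \hat f_i^t(\by_i),\qquad i=1,\ldots,I,\label{eq:best}\\
\bx^{t+1}&=\bx^t+\gamma^{t+1}(\hat\bx^t-\bx^t),\label{eq:x}\\
\bff^t&=(1-\rho^t)\bff^{t-1}+\rho^t\textstyle\sum_j\nabla f_j(\bx^t,\bxi^t).\label{eq:f}
\end{align}

Let $\F^t$ be the $\sigma$-field of the history before $\bxi^t$ is drawn, so that $\bx^t$, $\hat\bx^{t-1}$, and $\bff^{t-1}$ are $\F^t$-measurable. The sampling error is
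\[
\bw^t\triangleq\textstyle\sum_j\nabla f_j(\bx^t,\bxi^t)-\nabla U(\bx^t).
\]

\noindent\textbf{Assumption} (c): The errors are centered and have bounded variance: for some constant $\sigma$ and all $t$,
\[
\E[\bw^t\mid\F^t]=\mathbf 0,\qquad
\sigma_t^2\triangleq\E[\|\bw^t\|^2\mid\F^t]\le\sigma^2.
\]

\begin{thm}[{\cite[Thm.~1]{Yang14}}]\label{thm:main}
Let Assumptions (a)--(c) hold, let $\tau\triangleq\min_i\tau_i>0$, and let the stepsizes satisfy
\begin{itemize}
\item[i)] $\gamma^t\to0$, $\sum_t\gamma^t=\infty$, $\sum_t(\gamma^t)^2<\infty$;
\item[ii)] $\rho^t\to0$, $\sum_t\rho^t=\infty$, $\sum_t(\rho^t)^2<\infty$;
\item[iii)] $\gamma^t/\rho^t\to0$;
\item[iv)] $\rho^t\Lambda(\bxi^t)\to0$ a.s.
\end{itemize}
Then the iterates $\{\bx^t\}$ of Algorithm~1 have a limit point and, with probability one, all their limit points are stationary for \eqref{eq:problem}.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~A.
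\end{IEEEproof}

\smallskip
\noindent\textbf{On Condition iv):} The proof needs only $\sup_t\rho^t\Lambda(\bxi^t)<\infty$ a.s. It uses no moment of $\Lambda$ and no independence of the samples.

\smallskip
\noindent\textbf{On Assumption (c):} In \cite{Yang14} this hypothesis is called bounded variance and is identified with the second-moment bound in \cite[Lemma~1]{Rusz80}, but it is displayed as ``$\sigma_t^2<\infty$, $t=0,1,\ldots$''. We have made the bound explicit. The next result, which is not used to prove Theorem~\ref{thm:main}, settles the other possible readings. A bound that depends on the realization is enough, whereas finiteness for each $t$ separately is not.

\begin{prop}\label{prop:variance}
1) Theorem~\ref{thm:main} remains true if $\sigma_t\le\sigma$ is weakened to $\sum_t(\rho^t\sigma_t)^2<\infty$ a.s., and in particular if $\sup_t\sigma_t<\infty$ a.s. The stepsizes $\gamma^t,\rho^t$ may also be $\F^t$-measurable, with i)--iv) holding a.s.

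2) Theorem~\ref{thm:main} becomes false if $\sigma_t\le\sigma$ is weakened to $\sigma_t<\infty$ for each $t$, even when the $\bxi^t$ are independent copies of $\bxi$.
\end{prop}
\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Independent samples}
Let the $\bxi^t$ be independent copies of $\bxi$, and suppose that $\Lambda(\bxi)$ and
\[
G(\bxi)\triangleq\max_{\bx\in\X}\bigl\|\textstyle\sum_j\nabla f_j(\bx,\bxi)\bigr\|
\]
are square integrable. Dominated convergence allows differentiation under the expectation in \eqref{eq:problem}. Thus one may take $L=\E[\Lambda(\bxi)]$, and (c) holds with $\sigma^2=\E[G(\bxi)^2]$. By ii), the series $\sum_t(\rho^t\Lambda(\bxi^t))^2$ has finite mean, so iv) holds as well.

\subsection{Sum-rate maximization over interference channels}
In the frequency-selective example of \cite{Yang14}, user $j$ chooses powers $p_{j,n}\ge0$ subject to a total budget. Given channels $\mathbf h=(h_{jk,n})$ and noise variances $\nu_{j,n}>0$, its cost is
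\[
f_j(\mathbf p,\mathbf h)=-\sum_n\log
\frac{\nu_{j,n}+\sum_k|h_{jk,n}|^2p_{k,n}}{\nu_{j,n}+\sum_{k\ne j}|h_{jk,n}|^2p_{k,n}}.
\]
The first and second derivatives in $\mathbf p$ are bounded by constant multiples of $\|\mathbf h\|^2$ and $\|\mathbf h\|^4$, respectively. Hence, under i)--iii), Theorem~\ref{thm:main} applies to i.i.d.\ channel samples with $\E\|\mathbf h\|^8<\infty$, including Gaussian ones.

\section{Conclusions}\label{sec:concl}

We have proved the convergence theorem of \cite{Yang14} from a comparison of subproblem values, one telescoping sum, and a choice of subsequence. The argument is short because stationarity of a limit point requires a vanishing residual only along some subsequence that approaches it. Weighted summability supplies such a subsequence for every limit point, however irregularly the residual varies.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

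Define the direction, the averaging error, and the residual by
\begin{gather*}
\bd^t\triangleq\hat\bx^t-\bx^t,\qquad
\be^t\triangleq\bff^t-\nabla U(\bx^t),\\
r_t\triangleq\|\bd^t\|^2+\|\be^t\|^2.
\end{gather*}
We use the descent lemma: a function with an $\ell$-Lipschitz gradient on a convex set exceeds its linearization at $\bx$ by at most $\frac{\ell}{2}\|\by-\bx\|^2$ at any point $\by$ of the set. Two lemmas prepare the proof.

\begin{lem}\label{lem:compare}
Let $M_t\triangleq\max_i\tau_i+\rho^t\Lambda(\bxi^t)$. For all $t$ and $\by\in\X$,
\begin{equation}\label{eq:compare}
\ip{\bff^t}{\bd^t}+\tau\|\bd^t\|^2\le\ip{\bff^t}{\by-\bx^t}+M_t\|\by-\bx^t\|^2.
\end{equation}
\end{lem}
\begin{IEEEproof}
By \eqref{eq:surrogate} and \eqref{eq:f}, $\nabla\hat f_i^t(\bx_i^t)=\bff_i^t$. Convexity of the kept terms and the descent lemma therefore give, for $\by_i\in\X_i$,
\begin{align*}
\tau\|\by_i-\bx_i^t\|^2
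&\le\hat f_i^t(\by_i)-\hat f_i^t(\bx_i^t)-\ip{\bff_i^t}{\by_i-\bx_i^t}\\
&\le M_t\|\by_i-\bx_i^t\|^2.
\end{align*}
In the inequality $\hat f_i^t(\hat\bx_i^t)\le\hat f_i^t(\by_i)$, apply the lower bound on the left and the upper bound on the right. Then sum over $i$.
\end{IEEEproof}

\begin{lem}\label{lem:sum}
Almost surely, $\sum_t\gamma^{t+1}r_t<\infty$.
\end{lem}
\begin{IEEEproof}
Abbreviate $\gamma=\gamma^{t+1}$, $\rho=\rho^{t+1}$, $a=\|\bd^t\|$, and $b=\|\be^t\|$; exponents on these four symbols are powers. Taking $\by=\bx^t$ in \eqref{eq:compare} gives $\ip{\bff^t}{\bd^t}\le-\tau a^2$. Since $\nabla U(\bx^t)=\bff^t-\be^t$, the descent lemma yields
\begin{equation}\label{eq:descent}
U(\bx^{t+1})\le U(\bx^t)-\gamma\tau a^2+\gamma ab+\tfrac L2\gamma^2a^2.
\end{equation}
By \eqref{eq:f},
\[
\be^{t+1}=(1-\rho)\bigl(\bff^t-\nabla U(\bx^{t+1})\bigr)+\rho\,\bw^{t+1}.
\]
The first summand is $\F^{t+1}$-measurable and has norm at most $(1-\rho)(b+L\gamma a)$. By (c), its inner product with $\bw^{t+1}$ has conditional mean zero, so
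\begin{multline}\label{eq:error}
\E[\|\be^{t+1}\|^2\mid\F^{t+1}]\\
\le(1-\rho)b^2+2L\gamma ab+L^2\gamma^2a^2+\rho^2\sigma_{t+1}^2.
\end{multline}
Put $K=(1+2L)^2/\tau$, so that $(1+2L)ab\le\frac\tau4a^2+Kb^2$. By i) and iii), there is a $t_0$ such that, for $t\ge t_0$,
\begin{equation}\label{eq:small}
(\tfrac L2+L^2)\gamma\le\tfrac\tau4,\qquad(K+\tfrac\tau2)\gamma\le\rho.
\end{equation}
Let $V_t\triangleq U(\bx^t)-\min_{\X}U+\|\be^t\|^2\ge0$. Adding \eqref{eq:descent} and \eqref{eq:error} and using these bounds, we get for $t\ge t_0$
\begin{equation}\label{eq:drift}
\E[V_{t+1}\mid\F^{t+1}]+\tfrac\tau2\gamma^{t+1}r_t\le V_t+(\rho^{t+1}\sigma_{t+1})^2.
\end{equation}
Each $V_t$ is integrable, because $\X$ is compact and $\bff^t$ is a convex combination of the square-integrable vectors $\nabla U(\bx^s)+\bw^s$, $s\le t$. Taking expectations and summing gives
\[
\frac\tau2\,\E\sum_{t\ge t_0}\gamma^{t+1}r_t\le\E V_{t_0}+\sigma^2\sum_t(\rho^t)^2<\infty.
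\]
A nonnegative random variable with finite mean is a.s.\ finite.
\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The iterates stay in the compact convex set $\X$, so limit points exist. Fix a realization for which $\sum_t\gamma^{t+1}r_t<\infty$ and $M\triangleq\sup_tM_t<\infty$. By Lemma~\ref{lem:sum} and iv), almost every realization qualifies.

Let $\bar\bx$ be any limit point, and let $\varepsilon>0$. Choose $s$ such that
\[
\|\bx^s-\bar\bx\|\le\varepsilon,\qquad\sum_{t\ge s}\gamma^{t+1}r_t\le\varepsilon^2.
\]
Since $\sum_t\gamma^t=\infty$, there is a first index $n=n(\varepsilon)\ge s$ with $r_n\le\varepsilon^2$. For $s\le t<n$ we have $\|\bd^t\|\le\sqrt{r_t}\le r_t/\varepsilon$, and so
\[
\|\bx^n-\bx^s\|\le\sum_{s\le t<n}\gamma^{t+1}\|\bd^t\|
\le\frac1\varepsilon\sum_{t\ge s}\gamma^{t+1}r_t\le\varepsilon.
\]
Thus $\|\bx^n-\bar\bx\|\le2\varepsilon$, $\|\bd^n\|\le\varepsilon$, and $\|\be^n\|\le\varepsilon$. As $\varepsilon\to0$, it follows that $\bff^n=\nabla U(\bx^n)+\be^n\to\nabla U(\bar\bx)$, and \eqref{eq:compare} at $t=n$ gives in the limit
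\[
0\le\ip{\nabla U(\bar\bx)}{\by-\bar\bx}+M\|\by-\bar\bx\|^2
\quad\text{for all }\by\in\X.
\]
Replace $\by$ by $\bar\bx+\theta(\by-\bar\bx)$ with $\theta\in(0,1]$, divide by $\theta$, and let $\theta\to0$. The result is \eqref{eq:stationary}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:variance}}

\emph{Part 1).} Only Lemma~\ref{lem:sum} is affected, and the standard localization argument applies. Inequality \eqref{eq:drift} still holds on the $\F^{t+1}$-measurable event \eqref{eq:small}. Fix positive integers $t_0$ and $k$. For $t\ge t_0$, let $\chi_t$ be the indicator of the event that \eqref{eq:small} holds at all indices $t_0,\ldots,t$ and that
\[
V_{t_0}+\textstyle\sum_{s=t_0+1}^{t+1}(\rho^s\sigma_s)^2\le k.
\]
Then $\chi_t$ is $\F^{t+1}$-measurable and $\chi_{t+1}V_{t+1}\le\chi_tV_{t+1}$. Multiplying \eqref{eq:drift} by $\chi_t$, taking expectations, and summing gives
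\[
\tfrac\tau2\,\E\textstyle\sum_{t\ge t_0}\chi_t\gamma^{t+1}r_t\le k.
\]
For almost every realization, one of the countably many pairs $(t_0,k)$ has $\chi_t=1$ for all $t\ge t_0$. Lemma~\ref{lem:sum} follows.

\smallskip
\emph{Part 2).} Take one user and one cost, with $\X=[0,1]$, $x^0=1$, $\tau_1=\frac12$, and $\mathcal C_1^t=\emptyset$. Then $\hat x^t$ is the projection of $x^t-\bff^t$ onto $[0,1]$. For $t\ge1$ choose stepsizes in $(0,1)$ such that, for large $t$,
\[
\rho^t=\frac1{t\log t},\qquad\gamma^t=\frac{\rho^t}{\log\log t}.
\]
Conditions i)--iii) hold. The numbers $z_t=\prod_{s=1}^t(1-\gamma^s)$ are positive and tend to zero, and $x^t\ge z_t$ on every realization.

For $n\ge0$, let $\phi_n$ be the hat function on $[0,1]$ that equals $1$ at $2^{-n}$, vanishes outside $(2^{-n-1},2^{-n+1})$, and is affine between consecutive powers of $2$. Then $\sum_n\phi_n=1$ on $(0,1]$, and $T_n=\#\{t:\phi_n(z_t)>0\}$ is finite. The function $N(u)=\#\{t\ge2:t\sqrt{\log t}<u\}$ is $o(u)$ as $u\to\infty$. We can therefore choose $p_n>0$ so small that
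\begin{equation}\label{eq:pn}
p_n\bigl(1+T_n+N(2^{n+2}/p_n)\bigr)\le2^{-n-2}.
\end{equation}
Let $\xi=n$ with probability $p_n$, and $\xi=-1$ with the remaining probability. Let the $\xi^t$ be independent copies of $\xi$, and set
\[
f(x,-1)=x,\qquad f(x,n)=x-\frac2{p_n}\int_0^x\phi_n(u)\,du.
\]
Then $U(x)=-x$, and (a) and (b) hold with $\Lambda(-1)=0$ and $\Lambda(n)=2^{n+2}/p_n$.

On $[z_t,1]$ we have $\E[f'(x,\xi)]=-1$, and only finitely many $\phi_n$ are nonzero there. So $\bw^t$ is conditionally centered and bounded by a constant depending only on $t$. By \eqref{eq:pn},
\[
\sum_{t\ge2}\Pr\bigl(\Lambda(\xi^t)>t\sqrt{\log t}\bigr)=\sum_np_nN(\Lambda(n))<\infty,
\]
and the Borel--Cantelli lemma gives iv).

Finally, with probability at least $1-\sum_np_nT_n\ge\frac12$, we have $f'(z_t,\xi^t)=1$ for all $t$. On that event, induction gives $x^t=z_t$, $\bff^t=1$, and $\hat x^t=0$. The iterates then converge to $0$, which is not stationary for $U(x)=-x$ on $[0,1]$.\hfill$\blacksquare$

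\end{document}
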